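# Greedy Distributed Learning under a Sharp Restricted Isometry Condition of Order 3s/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributed Hard Thresholding algorithm (DiHaT) of Chouvardas, Mileounis, Kalouptsidis and Theodoridis is known to recover an $s$-sparse vector if the average sensing matrix satisfies $\delta_{3s}<1/3$, once the noise and the consensus error are neglected. We prove that half of this order suffices. The unmodified algorithm converges linearly if $\delta_{3s/2}<1/3$, where the order is replaced by $\lceil 3s/2\rceil+1$ when $4$ does not divide $s$. The analysis includes noise and inexact consensus, and it also covers the variant in which the nodes exchange only estimates. The condition is sharp: for every $s$ divisible by $4$, the guarantee becomes false if the constant is raised by any amount or the order is lowered by one. As a by-product, we obtain the sufficient condition $\delta_{2s+1}\le0.412$ for noiseless data.

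**Index Terms:** Distributed learning, compressed sensing, hard thresholding pursuit, restricted isometry property.

## I. Introduction

Sparse models allow a long parameter vector to be estimated from few measurements. Two families of estimators are in wide use, $\ell_1$ minimization and greedy pursuit, and both are commonly analyzed through the restricted isometry constants $\delta_j$ of the sensing matrix. For $\ell_1$ minimization, sharp conditions are known at many orders $j$ [1]. For Hard Thresholding Pursuit (HTP), Foucart [2] proved that $\delta_{3s}<1/\sqrt3$ suffices, and Xie [3] obtained $\delta_{2s}<1/\sqrt7\approx0.378$.

When the measurements are spread over a network, the nodes must cooperate, and both families have been adapted to this setting, e.g., [4], [5]. In the DiHaT algorithm of Chouvardas et al. [6], every node performs an HTP step, averages the result with those of its neighbors, and prunes the average to $s$ entries. Theorem 1 of [6] gives linear convergence under $\delta_{3s}<1/3$. Zaki et al. [7] proved the same bound, with noise, for the variant that exchanges only estimates. The related network greedy pursuit is guaranteed under $\delta_{3s}<0.362$ [8]. With unit step, the diffusion schemes of [9] are guaranteed under $\delta_{3s}<1/2$ with dense messages and $\delta_{3s}<1/4$ with sparse ones.

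The proofs in [6], [7] lose a factor $2$ at the pruning step. The optimal thresholding factor $(1+\sqrt5)/2$ of [10], [11] would raise their constant to about $0.40$, but would leave the order at $3s$. That order appears because the true, the previous and the new support are treated together.

This paper reduces the order to $3s/2$ and shows that $1/3$ is the exact threshold there. To our knowledge, the result is new even for a single node, where DiHaT is HTP. The order is reduced by writing vectors as averages of sparser ones, an idea taken from the $\ell_1$ literature [1], [12]. The main difficulty is the pruning step, at which a sharp result cannot afford to lose any constant factor. We show that a node gains a reserve for each correct index that it selects, and that these reserves pay for all the damage done by pruning.

Section II states the problem and Section III recalls the algorithm. Section IV contains the convergence results, and Section V shows that the main one is optimal. Section VI concludes, and the proofs are collected in the appendices.

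*Notation:* $\|\cdot\|$ is the Euclidean norm, and $a_+=\max\{a,0\}$. The vector $v_U$ agrees with $v$ on $U$ and vanishes elsewhere, and $\mathbf 1_U$ is the indicator vector of $U$. The set $\mathrm{supp}_s(v)$ consists of $s$ indices at which $|v_i|$ is largest, with ties broken arbitrarily.

## II. Problem Formulation

Each node $k\in\mathcal N=\{1,\dots,N\}$ holds an $l\times m$ matrix $A_k$ and the measurements

$$y_k=A_kh_*+\eta_k .$$

The vector $h_*\in\mathbb R^m$ has at most $s$ nonzero entries, and the noise $\eta_k$ is arbitrary. Node $k$ receives messages from a set $\mathcal N_k\subseteq\mathcal N$. We fix a set $\mathcal S$ of exactly $s$ indices that contains the support of $h_*$.

The constant $\delta_j(A)$ is the least $\delta$ such that $\big|\|Av\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $j$-sparse $v$. Hence

$$\|((I-A^TA)v)_U\|\le\delta_j(A)\|v\|\quad\text{if } |U\cup\mathrm{supp}(v)|\le j. \tag{1}$$

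The order used in the main result is

$$K=\begin{cases}3s/2,&\text{if }4\text{ divides }s,\\ \lceil 3s/2\rceil+1,&\text{otherwise.}\end{cases}$$

Checking the residues of $s$ modulo $4$ gives

$$\max\{s+\lceil s/2\rceil,\ s+2\lceil s/4\rceil,\ 2\lceil 3s/4\rceil\}\le K\le3s. \tag{2}$$

## III. Distributed Greedy Learning

Table I recalls DiHaT from [6]. Steps 1–2 average the data, steps 3–4 form an HTP iteration, and steps 5–6 fuse and prune the estimates.

**Table I. DiHaT at node $k$.** Initialize $h_{k,0}=0$, $\bar y_{k,0}=y_k$, $\bar A_{k,0}=A_k$, and repeat for $n=1,2,\dots$

| Step | Operation |
|---|---|
| 1 | $\bar y_{k,n}=\sum_{r\in\mathcal N_k}a_{r,k}\,\bar y_{r,n-1}$ |
| 2 | $\bar A_{k,n}=\sum_{r\in\mathcal N_k}a_{r,k}\,\bar A_{r,n-1}$ |
| 3 | $\mathcal S_{k,n}=\mathrm{supp}_s\big(h_{k,n-1}+\bar A_{k,n}^T(\bar y_{k,n}-\bar A_{k,n}h_{k,n-1})\big)$ |
| 4 | $\hat h_{k,n}$ minimizes $\Vert\bar y_{k,n}-\bar A_{k,n}h\Vert$ over $h$ supported in $\mathcal S_{k,n}$ |
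| 5 | $\tilde h_{k,n}=\sum_{r\in\mathcal N_k}b_{r,k}\,\hat h_{r,n}$ |
| 6 | $h_{k,n}$ is the restriction of $\tilde h_{k,n}$ to $\mathrm{supp}_s(\tilde h_{k,n})$ |

The weights are nonnegative, vanish for $r\notin\mathcal N_k$, and satisfy $\sum_ra_{r,k}=\sum_rb_{r,k}=1$. We write $W_1=[a_{r,k}]$. By linearity, $\bar y_{k,n}=\bar A_{k,n}h_*+\bar\eta_{k,n}$, where $\bar\eta_{k,n}$ results from applying the same averaging to the $\eta_k$.

*Remark 1:* The choice $W_1=I$ gives the estimate-only variant of [6], [7]. The choice $N=1$ gives HTP.

## IV. Convergence Analysis

We first bound the effect of one iteration, with no assumption on the network. We then apply this bound to the whole run.

### A. Convergence at order 3s/2

Errors are measured by

$$\|v\|_\star^2=\tfrac59\|v_{\mathcal S}\|^2+\tfrac{16}9\|v_{\mathcal S^c}\|^2,\qquad \epsilon_n=\max_{k\in\mathcal N}\|h_{k,n}-h_*\|_\star .$$

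Note that $\frac{\sqrt5}{3}\|v\|\le\|v\|_\star\le\frac43\|v\|$. The noise enters through

$$\nu(A,\eta)=\max_{|U|\le s}\|(A^T\eta)_U\|,\qquad \nu_n=\max_{k\in\mathcal N}\nu(\bar A_{k,n},\bar\eta_{k,n}).$$

**Theorem 1.** *Let $n\ge1$, and suppose that $\delta_K(\bar A_{k,n})\le\delta\le1/3$ for all $k\in\mathcal N$. Then*

$$\epsilon_n\le3\delta\,\epsilon_{n-1}+7\nu_n. \tag{3}$$

*For every $k$, the norm of $h_*$ outside $\mathcal S_{k,n}$ is also at most the right-hand side of (3).*

Appendix A contains the proof. To pass from the local matrices to their average, we use the following conditions.

**Assumptions 1.**

1. $W_1^n\to\mathbf 1\mathbf 1^T/N$ as $n\to\infty$. This is the consensus property used in [6].
2. The matrix $\bar A=\frac1N\sum_kA_k$ satisfies $\bar\delta:=\delta_K(\bar A)<1/3$.

Put $\bar\eta=\frac1N\sum_k\eta_k$ and $\bar\nu=\nu(\bar A,\bar\eta)$. Let $h_{\min}$ be the smallest nonzero magnitude in $h_*$.

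**Corollary 1.** *Under Assumptions 1, for each $\rho\in(3\bar\delta,1)$ there is an $n_0$ such that $\epsilon_n\le\rho\epsilon_{n-1}+7\nu_n$ for all $n>n_0$. Moreover:*

*(a) $\limsup_n\epsilon_n\le7\bar\nu/(1-3\bar\delta)$. If $\bar\eta=0$, then $\epsilon_n\to0$ geometrically.*

*(b) If all $\eta_k$ vanish, then $h_{k,n}=h_*$ at every node as soon as $n>n_0$ and $\rho^{\,n-n_0}\epsilon_{n_0}<h_{\min}$.*

*(c) If $h_*$ has exactly $s$ nonzero entries and $h_{\min}>7\bar\nu/(1-3\bar\delta)$, then every node eventually selects $\mathcal S$. All estimates converge to the least-squares solution on $\mathcal S$ for the averaged data.*

Appendix B contains the proof.

*Remark 2:* Since $K\le3s$, Corollary 1 applies whenever the condition $\delta_{3s}<1/3$ of [6] holds. For $W_1=I$, Theorem 1 gives a contraction from the first iteration if $\max_k\delta_K(A_k)<1/3$, which weakens the condition of [7] in the same way.

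*Remark 3:* The new condition allows $\delta_{3s}$ to be arbitrarily close to $1$. Let $4$ divide $s$ and let $0<\theta<1$. The $3s\times3s$ Gram matrix $(1+\frac\theta3)I-\frac{4\theta}{9s}\mathbf 1\mathbf 1^T$ has $\delta_K=\theta/3$, $\delta_{2s}=5\theta/9$ and $\delta_{3s}=\theta$. For $\theta$ near $1$, it satisfies none of the earlier conditions on greedy algorithms quoted in Section I.

### B. A larger constant at order 2s+1

Let $K'=s+\lceil s/3\rceil+\lceil2s/3\rceil$. This equals $2s$ if $3$ divides $s$, and $2s+1$ otherwise. Put $\Phi(v)=\|v_{\mathcal S}\|^2+3\|v_{\mathcal S^c}\|^2$.

**Theorem 2.** *Suppose that there is no noise and that $\delta_{K'}(\bar A_{r,n})\le\delta<1$ for all $r$. Then, for every $k$,*

$$\Phi(h_{k,n}-h_*)\le\frac{\delta^2(7+16\delta^2)}{2(1-\delta^2)}\sum_{r\in\mathcal N_k}b_{r,k}\,\Phi(h_{r,n-1}-h_*).$$

*The factor in front of the sum is less than $1$ if $\delta\le0.412$.*

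Appendix C contains the proof. By continuity, noiseless DiHaT converges linearly under Assumption 1.1 if $\delta_{K'}(\bar A)\le0.412$. This improves both the order and the constant of [6]–[8]. We do not claim that $0.412$ is optimal.

## V. Worst-Case Examples

We say that DiHaT *fails* on a noiseless instance with $h_*\ne0$ if every $h_{k,n}$ vanishes on the support of $h_*$. The examples below start from zero, as in Table I, and do not depend on how ties are broken.

**Theorem 3.** *Let $1\le j\le2s$.*

*(a) For every $\delta>j/(6s-j)$, DiHaT fails on a two-node instance that satisfies Assumption 1.1 and $\delta_j(\bar A)<\delta$.*

*(b) If $s\ge4$ and $\delta>j/(6s-6-j)$, then on every network, with any weights, DiHaT fails on an instance in which all nodes hold the same matrix $A$, with $\delta_j(A)<\delta$.*

Appendix D contains the proof.

Let $4$ divide $s$. The bound in (a) equals $1/3$ for $j=3s/2$, and it is smaller than $1/3$ for $j=3s/2-1$. Thus neither the constant nor the order in Corollary 1 can be improved. By (b), no constant above $1/3$ is valid for all $s$ on any fixed network. This last statement includes the estimate-only variant and centralized HTP.

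## VI. Conclusions

The threshold $1/3$ for DiHaT holds at order $3s/2$, where it is exact. At this order, the constant valid for all sparsity levels is the same on every network as for a single node. The proof accounts for noise and for the consensus transient. The optimal constants at other orders are not determined here. At order $2s$, with $s$ divisible by $3$, Theorems 2 and 3 place the constant between $0.412$ and $1/2$.

## Appendix A: Proof of Theorem 1

Write $x=h_*$. Consider a set $T$ of $s$ indices and a vector $\hat h$ supported in $T$. Define

$$Z=\mathcal S\setminus T,\qquad\phi=|Z|/s,\qquad z=x_Z,\qquad w=(x-\hat h)_T,$$

so that $x-\hat h=z+w$. For $R\ge0$, let

$$\Xi_R(a)=\min\Big\{2a^2,\ \tfrac{27}4\big(|a|-R/\sqrt s\big)_+^2\Big\}.$$

We call $(T,\hat h)$ *$R$-admissible* if $\|z\|\le R$, $\|w\|\le R/2$, and

$$5\|z\|^2+16\|w\|^2+\sum_{i\in Z}\Xi_R(x_i)\le\tfrac95(2+3\phi)R^2. \tag{4}$$

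This property is preserved when $R$ increases. The right-hand side of (4) equals $9R^2-\frac{27}5(1-\phi)R^2$, so each selected index of $\mathcal S$ carries a reserve of $27R^2/(5s)$.

**Lemma 1 (local step).** *Let $y=Ax+\eta$, $\delta_K(A)\le\delta\le1/3$ and $\nu=\nu(A,\eta)$. Let $(T,\hat h)$ result from applying steps 3–4, with data $(A,y)$, to an $s$-sparse vector $h$. Then $(T,\hat h)$ is $R$-admissible for $R=3\delta\|x-h\|_\star+7\nu$.*

**Lemma 2 (fusion and pruning).** *Let the pairs $(T_r,\hat h_r)$ be $R$-admissible. Let $\tilde h$ be a convex combination of the $\hat h_r$, and let $\Omega=\mathrm{supp}_s(\tilde h)$. Then $\|x-\tilde h_\Omega\|_\star\le R$.*

Theorem 1 follows by applying both lemmas with $R=3\delta\epsilon_{n-1}+7\nu_n$. It remains to prove them.

### A. Sparse averaging

Given numbers $\pi_i\in(0,1]$, place half-open intervals of lengths $\pi_i$ end to end. Let $J$ index the intervals that meet $\xi+\mathbb Z$, where $\xi$ is uniform on $[0,1)$. This is systematic sampling [13]. It gives $\Pr(i\in J)=\pi_i$ and $|J|\le\lceil\sum_i\pi_i\rceil$.

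For $v$ supported on these indices, put $v'_i=v_i/\pi_i$ on $J$ and $v'_i=0$ elsewhere. Then

$$\mathbb E v'=v,\qquad\mathbb E\|v'\|^2=\sum_iv_i^2/\pi_i. \tag{5}$$

Let $M=I-A^TA$ and $f=x-h$. The vector $f$ has at most $s$ nonzero entries outside $\mathcal S$. We sample $f$, apply (1) to each sample, and use Jensen's inequality.

First take probability $1$ on $\mathcal S$ and probability $\pi\in(0,1]$ on $\mathrm{supp}(f)\setminus\mathcal S$. For $U\subseteq\mathcal S^c$, this gives

$$\|(Mf)_{\mathcal S\cup U}\|^2\le\delta^2\Big(\|f_{\mathcal S}\|^2+\frac{\|f_{\mathcal S^c}\|^2}{\pi}\Big)\quad\text{if } s+|U|+\lceil\pi s\rceil\le K. \tag{6}$$

Next take probabilities $1/2$ and $1/4$ on the same two sets. Then $|J|\le\lceil3s/4\rceil$, and (2) gives

$$\|(Mf)_U\|^2\le\delta^2\big(2\|f_{\mathcal S}\|^2+4\|f_{\mathcal S^c}\|^2\big)\quad\text{if }|U|\le\lceil3s/4\rceil. \tag{7}$$

### B. Proof of Lemma 1

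**The least-squares step.** Let $G=A^TA$. The normal equations give

$$w=w^0-G_{TT}^{-1}(A^T\eta)_T,\qquad w^0=Lz,\qquad L=-G_{TT}^{-1}G_{TZ}.$$

Since $G_{TT}\succeq\frac23I$, we have $\|w-w^0\|\le\frac32\nu$.

For $v$ supported in $Z$, the definition of $L$ gives $Lv=(M(v+Lv))_T$. If $v$ is $\lceil s/2\rceil$-sparse, then (1) and (2) yield $\|Lv\|^2\le\delta^2(\|v\|^2+\|Lv\|^2)$. As in [2], it follows that

$$\|Lv\|^2\le\frac{\delta^2}{1-\delta^2}\|v\|^2. \tag{8}$$

The factor in (8) is at most $1/8$. Sampling $z$ with $\pi_i=1/\max\{1,2\phi\}$ and using (5), we obtain

$$\|w^0\|^2\le\tfrac18\max\{1,2\phi\}\,\|z\|^2. \tag{9}$$

**The main estimate.** Let $R_0>0$ satisfy $R_0\ge3\delta\|f\|_\star+3\nu$. We claim that

$$\|z\|\le R_0,\qquad 5\|z\|^2+16\|w^0\|^2+\sum_{i\in Z}\Xi_{R_0}(x_i)\le\tfrac95(2+3\phi)R_0^2. \tag{10}$$

The claim is trivial if $\phi=0$, so let $\phi>0$. By scaling $x$, $h$ and $\eta$, we may assume that $R_0^2=s$.

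The proxy in step 3 is $x-F$, where $F=Mf-A^T\eta$. Let $V=T\setminus\mathcal S$, so that $|V|=|Z|=\phi s$, and let $\vartheta=\min_{j\in V}|F_j|$. The selection rule gives $|x_i-F_i|\le\vartheta$ for $i\in Z$. Hence

$$|x_i|\le u_i:=|F_i|+\vartheta,\qquad i\in Z. \tag{11}$$

*Case 1: $\phi\le1/4$.* Put $\theta=(2+3\phi)/5$. Apply (6) with $U=V$ and $\pi=\frac12-\phi$. This is allowed because $\phi s$ is an integer, so that $|V|+\lceil\pi s\rceil=\lceil s/2\rceil$. We get

$$2\|(Mf)_{Z\cup V}\|^2\le\max\Big\{\frac25,\frac1{4-8\phi}\Big\}\,9\delta^2\|f\|_\star^2\le9\theta\delta^2\|f\|_\star^2 .$$

The last inequality holds at $\phi=0$ and $\phi=1/4$, and between them by convexity. Since $|Z\cup V|\le s$ and $9\theta\ge2$,

$$\|z\|\le\|u\|\le\sqrt2\,\|F_{Z\cup V}\|\le3\delta\sqrt\theta\,\|f\|_\star+\sqrt2\,\nu\le\sqrt\theta R_0 .$$

By (9) and $\Xi_{R_0}(a)\le2a^2$, the left-hand side of the second inequality in (10) is at most $9\|z\|^2\le9\theta R_0^2$. This proves (10) in Case 1.

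*Case 2: $\phi>1/4$.* Choose $V_1,V_2\subseteq V$ with $|V_1|=\lceil s/4\rceil$ and $|V_2|=\min\{|V|,\lceil3s/4\rceil\}$. Define a seminorm by

$$\mathcal Q(v)^2=3\|v_Z\|^2+3\|v_{V_1}\|^2+\|v_{V_2}\|^2.$$

Add three times (6), with $U=V_1$ and $\pi=1/4$, to (7) with $U=V_2$. The result is $\mathcal Q(Mf)\le3\delta\|f\|_\star$. Also $\mathcal Q(A^T\eta)\le\sqrt7\,\nu$, so $\mathcal Q(F)\le R_0$. With $\beta=\min\{\phi,3/4\}$, this implies

$$3\|F_Z\|^2+\big(\tfrac34+\beta\big)s\vartheta^2\le s. \tag{12}$$

Let $\bar u$ be the mean of the $u_i$ over $Z$, and let $\lambda=\frac3s\sum_{i\in Z}(u_i-\bar u)^2$. Since $|F_i|=u_i-\vartheta$, inequality (12) reads

$$3\phi(\bar u-\vartheta)^2+\big(\tfrac34+\beta\big)\vartheta^2\le1-\lambda .$$

In particular, $0\le\lambda\le1$. Now put $\theta=(1+\phi)/2$. By the Cauchy–Schwarz inequality,

$$\phi\bar u^2\le\Big(\frac13+\frac{4\phi}{3+4\beta}\Big)(1-\lambda)\le\theta(1-\lambda). \tag{13}$$

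For $\phi\ge3/4$, the last step follows from $\phi\le1$. For $\phi\le3/4$, it follows from $12\phi^2-11\phi+3\ge0$, which holds because the discriminant is negative.

From (13),

$$\frac1s\|u\|^2=\frac\lambda3+\phi\bar u^2\le\frac\lambda3+(1-\lambda)\theta\le1, \tag{14}$$

which proves $\|z\|\le R_0$. Inequality (13) also gives $\sqrt\phi\,(\bar u-1)\le\sqrt{1-\lambda}\,(\sqrt\theta-\sqrt\phi)$. Therefore

$$\begin{aligned}\frac1s\sum_{i\in Z}(u_i-1)_+^2&\le\frac1s\sum_{i\in Z}\big(u_i-\min\{\bar u,1\}\big)^2=\frac\lambda3+\phi(\bar u-1)_+^2\\&\le\frac\lambda3+(1-\lambda)\big(\sqrt\theta-\sqrt\phi\big)^2.\end{aligned} \tag{15}$$

Let $c=\max\{7,5+4\phi\}$. By (9), (11), (14) and (15), the left-hand side of the second inequality in (10) is at most $s\,[\lambda g_1+(1-\lambda)g_2]$, where

$$g_1=\frac c3+\frac94,\qquad g_2=c\,\theta+\frac{27}4\Big(\theta+\phi-2\sqrt{\theta\phi}\Big).$$

Both are convex functions of $\phi$. Indeed, $c$ and $c\theta$ are maxima of convex polynomials, and the geometric mean of the affine functions $\theta$ and $\phi$ is concave. It therefore suffices to compare $g_1$ and $g_2$ with $\frac95(2+3\phi)$ at the two endpoints.

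- At $\phi=1$, the target is $9$, while $g_1=21/4$ and $g_2=9$.
- At $\phi=1/4$, the target is $4.95$, while $g_1=55/12$. Since $\sqrt{10}>3.16$,
$$g_2=\frac{35}8+\frac{27}4\Big(\frac78-\frac{\sqrt{10}}4\Big)<4.375+6.75\cdot0.085<4.95 .$$

This proves (10) in Case 2.

**Absorbing the noise.** Return to the original scale and take $R_0=3\delta\|f\|_\star+3\nu$. If this number is zero, (10) still holds by continuity. Let $R=R_0+4\nu$.

By (9) and (10), $\|w^0\|\le R_0/2$. Hence $\|w\|\le R_0/2+\frac32\nu\le R/2$, and

$$16\|w\|^2-16\|w^0\|^2\le24R_0\nu+36\nu^2\le\tfrac{18}5(R^2-R_0^2).$$

Adding this to (10), and using $\Xi_R\le\Xi_{R_0}$, gives (4). ∎

### C. Proof of Lemma 2

If $R=0$, then every $\hat h_r$ equals $x$, and there is nothing to prove. Otherwise scale so that $R^2=s$. Write $\Xi=\Xi_R$ and $\kappa=27/5$.

Regard $r$ as a random index, distributed according to the weights of the combination, and omit it from the notation. For each coordinate $i$, put $q_i=\Pr(i\in T)$ and $p_i=1-q_i$. Let $\alpha_i=\mathbb E[w_i\mid i\in T]$, with $\alpha_i=0$ if $q_i=0$. Then

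$$\tilde h_i=q_i(x_i-\alpha_i),\qquad\mathbb Ew_i^2\ge q_i\alpha_i^2 .$$

Let $P=\mathcal S\setminus\Omega$ and $Q=\Omega\setminus\mathcal S$, so that $|P|=|Q|$. Put $t=\min_{i\in\Omega}|\tilde h_i|$ and $e=x-\tilde h_\Omega$.

**Reduction to single coordinates.** Averaging (4) gives

$$\sum_{i\in\mathcal S}\Big[p_i\big(5x_i^2+\Xi(x_i)\big)+q_i\big(16\alpha_i^2+\kappa\big)\Big]+16\sum_{j\in Q}\mathbb Ew_j^2\le9s .$$

It follows that $9s-9\|e\|_\star^2\ge\sum_{i\in\mathcal S}D_i+16\Delta$, where

$$D_i=p_i\big(5x_i^2+\Xi(x_i)\big)+q_i\big(16\alpha_i^2+\kappa\big)-5e_i^2,\qquad \Delta=\sum_{j\in Q}\big(\mathbb Ew_j^2-\tilde h_j^2\big).$$

We must show that

$$\sum_{i\in\mathcal S}D_i+16\Delta\ge0. \tag{16}$$

For $j\in Q$, we have $t^2\le\tilde h_j^2\le q_j\mathbb Ew_j^2$. Hence $\Delta\ge t^2\sum_{j\in Q}(1-q_j)\ge0$. Moreover,

$$\sum_{j\in Q}q_j\le\mathbb E|T\setminus\mathcal S|=\mathbb E|\mathcal S\setminus T|=\sum_{i\in\mathcal S}p_i .$$

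Since $|Q|=|P|$, we obtain

$$\Delta\ge t^2\Big(\sum_{i\in P}q_i-\sum_{i\in\mathcal S\cap\Omega}p_i\Big). \tag{17}$$

For a retained index $i\in\mathcal S\cap\Omega$, we have $e_i=p_ix_i+q_i\alpha_i$. Thus $D_i\ge5p_iq_i(x_i-\alpha_i)^2+\kappa q_i\ge0$. If $t>0$, then $q_i>0$ and

$$D_i\ge5t^2p_i/q_i+\kappa q_i,\qquad i\in\mathcal S\cap\Omega. \tag{18}$$

For a pruned index, we have $e_i=x_i$ and $|\tilde h_i|\le t$, and

$$D_i=p_i\Xi(x_i)-q_i\big(5x_i^2-16\alpha_i^2-\kappa\big),\qquad i\in P. \tag{19}$$

We shall repeatedly use the elementary inequality

$$a\alpha_i^2+b(x_i-\alpha_i)^2\ge\frac{ab}{a+b}\,x_i^2,\qquad a>0,\ b\ge0. \tag{20}$$

**Case 1: $t\le1$.** Every retained index satisfies

$$D_i\ge15t^2p_i. \tag{21}$$

This is clear if $t=0$. Otherwise it follows from (18), because $\kappa\ge5t^2$ and $p_i+q_i^2-3p_iq_i=(1-2q_i)^2\ge0$.

We next show that every pruned index satisfies

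$$D_i\ge-15t^2q_i. \tag{22}$$

Write $q=q_i$. By (19), we need

$$H:=q\big(5x_i^2-16\alpha_i^2-15t^2-\kappa\big)\le(1-q)\,\Xi(x_i).$$

We treat the two terms in the definition of $\Xi$ separately, using $t^2\ge q^2(x_i-\alpha_i)^2$.

For the first term, note that $15t^2+\kappa\ge20t^2$. By (20) with $a=16$ and $b=20q^2$,

$$H\le\frac{q(20-55q^2)}{4+5q^2}\,x_i^2\le2(1-q)x_i^2 .$$

The last inequality holds because

$$8-28q+10q^2+45q^3=\big(q-\tfrac25\big)^2(45q+46)+\tfrac85q+\tfrac{16}{25}\ge0 .$$

For the second term, (20) with $a=16$ and $b=15q^2$ gives

$$H\le q\,(gx_i^2-\kappa),\qquad g=\frac{80-165q^2}{16+15q^2}\le5<\kappa .$$

If $g\le0$ or $|x_i|\le1$, then $H\le0$. Otherwise, the Cauchy–Schwarz inequality gives $x_i^2\le\frac\kappa g+\frac\kappa{\kappa-g}(|x_i|-1)^2$, so that

$$H\le\frac{q\kappa g}{\kappa-g}\,(|x_i|-1)^2\le\tfrac{27}4(1-q)(|x_i|-1)^2 .$$

After clearing denominators, the last inequality is the statement

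$$16-176q+615q^2-285q^3=16(1-q)(1-5q)^2+55q^2+115q^3\ge0 .$$

This proves (22). Summing (21) and (22), and using (17), we get $\sum_{i\in\mathcal S}D_i\ge-15\Delta$. Since $\Delta\ge0$, (16) follows.

**Case 2: $t>1$.** By (20) with $a=16$ and $b=8q_i$,

$$16q_i\alpha_i^2+8\tilde h_i^2\ge\frac{16q_i^2}{2+q_i}\,x_i^2\ge(7q_i-2)x_i^2,$$

where the second step is $(3q_i-2)^2\ge0$. Rearranging gives

$$q_i\big(5x_i^2-16\alpha_i^2\big)\le2p_ix_i^2+8\tilde h_i^2. \tag{23}$$

We also have

$$\sum_{i\in P}\tilde h_i^2\le|P|\,t^2\le\sum_{j\in Q}\tilde h_j^2\le\mathbb E\|w_{\mathcal S^c}\|^2. \tag{24}$$

Neither (23) nor (24) uses admissibility or the value of $t$.

By admissibility, $\mathbb E\|z\|^2\le s$ and $\mathbb E\|w\|^2\le s/4$. Hence (19), (23) and (24) give $\sum_{i\in P}D_i\ge-2s-2s=-4s$.

Since $t>1$, (24) also gives $|P|\le s/4$, so at least $3s/4$ indices of $\mathcal S$ are retained. By (18), each of them satisfies

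$$D_i\ge5/q_i+\kappa q_i-5\ge2\sqrt{27}-5>\tfrac{16}3 .$$

Together they contribute at least $4s$, which proves (16). ∎

## Appendix B: Proof of Corollary 1

By Assumption 1.1, $\bar A_{k,n}\to\bar A$ and $\bar\eta_{k,n}\to\bar\eta$. The convergence is geometric, as it is for any convergent sequence of matrix powers. Since $\delta_K$ and $\nu$ are continuous, we have $\nu_n\to\bar\nu$, and $3\delta_K(\bar A_{k,n})\le\rho$ for all $k$ and all $n$ beyond some $n_0$. Theorem 1 now gives the recursion.

(a) The recursion yields $\limsup\epsilon_n\le7\bar\nu/(1-\rho)$, and we let $\rho$ decrease to $3\bar\delta$. If $\bar\eta=0$, then $\nu_n$ decays geometrically, and hence so does $\epsilon_n$.

(b) By the last assertion of Theorem 1, the norm of $h_*$ outside $\mathcal S_{k,n}$ is at most $\rho^{\,n-n_0}\epsilon_{n_0}<h_{\min}$. Thus every $\mathcal S_{k,n}$ contains the support of $h_*$. Step 4 returns $h_*$ at every node, and steps 5–6 preserve it.

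(c) By (a) and Theorem 1, the norm of $h_*$ outside $\mathcal S_{k,n}$ has upper limit at most $7\bar\nu/(1-3\bar\delta)<h_{\min}$. Hence $\mathcal S_{k,n}=\mathcal S$ for all $k$ and all large $n$. Pruning then has no effect, and the claim follows from continuity of the least-squares solution on $\mathcal S$. ∎

## Appendix C: Proof of Theorem 2

We keep the notation of Appendix A. The derivation of (6) is valid with $K'$ in place of $K$. At each node, apply it with $\pi=1/3$ and a set $U\subseteq V$ of size $\lceil2|V|/3\rceil$. By (11) and the Cauchy–Schwarz inequality,

$$\|z\|^2\le\tfrac52\big(\|F_Z\|^2+\tfrac23|V|\vartheta^2\big)\le\tfrac52\delta^2\,\Phi(f). \tag{25}$$

If $V$ is empty, then $z=0$ and the resulting bound is trivial. Since $K'\ge2s$, the argument for (8) applies to $z$ itself, and gives $\|w\|^2\le\frac{\delta^2}{1-\delta^2}\|z\|^2$.

Now consider the fusion at node $k$. For $i\in P$, inequality (23) gives

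$$e_i^2\le\tfrac75p_ix_i^2+\tfrac{16}5q_i\alpha_i^2+\tfrac85\tilde h_i^2 .$$

For $i\in\mathcal S\cap\Omega$, convexity gives $e_i^2\le p_ix_i^2+q_i\alpha_i^2$. Summing and using (24),

$$\Phi(e)\le\tfrac75\mathbb E\|z\|^2+\tfrac{16}5\mathbb E\|w_{\mathcal S}\|^2+\tfrac{23}5\mathbb E\|w_{\mathcal S^c}\|^2\le\frac{7+16\delta^2}{5(1-\delta^2)}\,\mathbb E\|z\|^2 .$$

Substituting (25) proves the inequality of the theorem. Its factor is below $1$ exactly when $16\delta^4+9\delta^2<2$, which holds for $\delta\le0.412$. ∎

## Appendix D: Proof of Theorem 3

We use a scaled orthogonal projection with a single null vector. Matrices of this type give the classical counterexamples for $\ell_1$ minimization [14], [15].

**A cycle of HTP.** Let $\sigma=s$ in part (a) and $\sigma=s-1$ in part (b), so that $j<3\sigma$. Split $3\sigma$ coordinates into blocks $B_0,B_1,B_2$ of size $\sigma$. For $c>1$ close to $1$, put

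$$v=c\mathbf 1_{B_0}+\mathbf 1_{B_1}+\mathbf 1_{B_2},\qquad\psi=\frac{c^2j}{3\sigma}<1,\qquad\mu=\frac2{2-\psi}>1,$$

$$G=\mu\Big(I-\frac{vv^T}{\|v\|^2}\Big).$$

Write $G=A_0^TA_0$, where $A_0$ has $3\sigma-1$ rows. Every principal submatrix of $G$ of size $j$ has its eigenvalues in $[\mu(1-\psi),\mu]$. Hence $\delta_j(A_0)\le\psi/(2-\psi)$, and this bound tends to $j/(6\sigma-j)$ as $c\to1$. Fix $c>1$ such that $\delta_j(A_0)<\delta$.

Let $\omega=c/(1+c^2)$, and let $d_i=\mathbf 1_{B_0}+\omega\mathbf 1_{B_i}$ for $i=1,2$. Then $v^Td_i/\|v\|^2=\omega$, so that

$$Gd_i=\mu\omega\big(c^{-1}\mathbf 1_{B_0}-\mathbf 1_{B_{3-i}}\big). \tag{26}$$

This vector vanishes on $B_i$. For the signal $\mathbf 1_{B_0}$, the least-squares estimate on $B_i$ is therefore $-\omega\mathbf 1_{B_i}$. It is unique, because $v$ is not supported in $B_i$.

The next proxy has magnitude $\mu\omega/c$ on $B_0$, magnitude $\omega$ on $B_i$, and magnitude $\mu\omega$ on $B_{3-i}$. The last is strictly the largest, so HTP alternates between $B_1$ and $B_2$. Since the inequalities are strict, the alternation persists under all sufficiently small perturbations of $G$, even if they vary from one iteration to the next. It remains to enter this cycle from zero.

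**Part (a).** Let $A=\mathrm{diag}(A_0,A_0)$. The second copy serves only to keep $l<m$. Working in the first copy, let $h_*=\mathbf 1_{B_0}$ and $g=\mathbf 1_{B_0}-\omega^{-1}\mathbf 1_{B_1}$. For $\Gamma>0$ and $0<\xi<1$, take

$$A_1=\begin{bmatrix}A\\ \Gamma\xi^{-1}g^T\end{bmatrix},\qquad A_2=\begin{bmatrix}A\\ -\Gamma\xi^{-1}g^T\end{bmatrix},\qquad W_1=\frac12\begin{bmatrix}1+\xi&1-\xi\\1-\xi&1+\xi\end{bmatrix}.$$

Assumption 1.1 holds, and $\delta_j(\bar A)=\delta_j(A_0)<\delta$. At iteration $n$, both nodes have the Gram matrix

$$G_n=A^TA+\Gamma^2\xi^{2n-2}gg^T .$$

For noiseless data, steps 3–4 depend only on $G_n$ and $h_*$. As long as the selections are strict, the nodes therefore produce equal estimates, and steps 5–6 change nothing.

The first proxy is $A^TAh_*+\Gamma^2s\,g$. Since $\omega<1$, it strictly selects $B_1$ when $\Gamma$ is large. Since $g^Td_1=0$, the first estimate is exactly $-\omega\mathbf 1_{B_1}$. With $\Gamma$ fixed, choose $\xi$ so small that all $G_n$ with $n\ge2$ are close enough to $A^TA$ for the alternation to persist. Then $B_0$ is never selected.

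**Part (b).** Add one coordinate, labeled $0$, and give every node the noiseless data generated by

$$A=\begin{bmatrix}1&0\\ \xi\omega A_0\mathbf 1_{B_1}&A_0\end{bmatrix},\qquad h_*=\begin{bmatrix}1/\xi\\ \mathbf 1_{B_0}\end{bmatrix}.$$

As $\xi\to0$, we have $\delta_j(A)\to\delta_j(A_0)<\delta$. The first proxy is $(1/\xi,\ Gd_1)$. By (26), it selects $\{0\}\cup B_2$ when $\xi$ is small.

On the support $\{0\}\cup B_i$, the least-squares error does not depend on the entry $1/\xi$ of $h_*$, and it tends to $(0,d_i)$ as $\xi\to0$. The next proxy thus equals $1/\xi+o(1)$ at coordinate $0$, and elsewhere it tends to the proxy of the unperturbed cycle. For small $\xi$, all nodes alternate together between $\{0\}\cup B_2$ and $\{0\}\cup B_1$, and steps 5–6 again have no effect.

Here the auxiliary coordinate $0$ is retained, so failure in part (b) is to be read on the other $s-1$ coordinates of the support: every estimate vanishes on $B_0$. In particular, $\|h_{k,n}-h_*\|\ge\sqrt{s-1}$ for all $k$ and $n$. ∎
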